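\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}[remark]{Example}
\def\<{\langle}
\def\>{\rangle}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\G{{\mathfrak G}}
\def\lie{{\mathfrak g}}
\def\cen{{\mathfrak z}}
\def\cB{{\mathcal B}}
\def\cF{{\mathcal F}}
\def\cS{{\mathcal S}}
\def\cT{{\mathcal T}}
\def\Tr{{\rm Tr}}
\def\mmse{{\rm mmse}}
\def\med{{\rm med}}
\def\mean{{\rm mean}}
\def\Cov{{\rm Cov}}
\def\op{{\rm op}}
\def\HS{{\rm HS}}
\def\sT{{\sf T}}
\def\eps{\varepsilon}

\title{Group Synchronization on Grids with Arbitrary Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
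In group synchronization on $\Z^d$, unknown elements $\theta_x$ of a compact group are observed through noisy versions of the differences $\theta_x^{-1}\theta_y$ along the edges. Abbe, Massouli\'e, Montanari, Sly and Srivastava proved that distant vertices can be synchronized when $d\ge 3$, provided the observations are accurate and exactly unbiased.

We remove the unbiasedness assumption. For uniformly random unknowns, any compact group and any edge channels, the mean square error between two arbitrary vertices is at most an absolute constant times the largest error on a single edge. For reversible channels in high dimension, weak recovery is possible within a factor four of the Kesten--Stigum bound, uniformly over groups and channels. For matrix groups at low noise, we give a linear-time algorithm that also tolerates dependent errors, and we characterize the groups for which the law of the errors need not be known. When the observations have a Gaussian component of generic strength, a refinement of the algorithm comes arbitrarily close to the Bayes error for distant pairs.
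\end{abstract}

\section{Introduction}

Let $\G$ be a compact group, and attach an unknown element $\theta_x\in\G$ to each vertex of the grid $\Z^d$. On each edge $(x,y)$ we receive an observation $Y_{xy}$ of the difference $g_{xy}=\theta_x^{-1}\theta_y$. The weak recovery problem asks whether $g_{xy}$ can be estimated better than by chance when $x$ and $y$ are far apart.

The main theorem of Abbe, Massouli\'e, Montanari, Sly and Srivastava \cite[Theorem 1]{AMMSS} gives a positive answer for $d\ge3$. It assumes that $\G\subseteq{\rm O}(m)$, that the observations are conditionally independent elements of $\G$, and that
\begin{align}
\E\{Y_{xy}|\theta\}=\lambda\, g_{xy}\label{eq:Unbiased}
\end{align}
for a constant $\lambda$ close to one. Their estimator averages products of observations along long paths, and its analysis applies \eqref{eq:Unbiased} on every edge. An arbitrarily small bias can accumulate along such paths, and many natural measurements are biased.

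\begin{example}\label{ex:Quant}
Partition ${\rm SO}(3)$ into finitely many small cells, and let $Y_{xy}$ be the cell containing $g_{xy}$. This observation is very accurate, but no function of it satisfies \eqref{eq:Unbiased} with $\lambda\neq0$. A related model has $\G={\rm O}(m)$ with $m$ large, where each edge hides a small fraction of the entries of $g_{xy}$, at arbitrary prescribed positions.
\end{example}

\begin{example}\label{ex:Sphere}
Let $\G={\rm O}(m)$, let $s_x=\theta_xe_1$ be the first column of $\theta_x$, and observe the single bit $Y_{xy}={\rm sign}\<s_x,s_y\>$. This observation is neither accurate nor unbiased.
\end{example}

The path method of \cite{AMMSS} rests on the unpredictable paths of Benjamini, Pemantle and Peres \cite{BPP}. Garban and Spencer \cite{GS} used it to prove continuous symmetry breaking on the Nishimori line, for disorder distributions under which the mean of a path product is explicit. Impossibility bounds were sharpened in \cite{AB,PW}. On the algorithmic side, El Alaoui and Montanari \cite{EAM} treat general channels on finite alphabets. They show that local algorithms approach the Bayes error when a positive fraction of the unknowns is revealed. El Alaoui \cite{EA} treats $\G=\Z_2$ by renormalization, using additional observations of large range and an assumption on the free energy. General compact groups with several representations have been studied on the complete graph \cite{PWBM}. We know of no earlier result that answers the following question for general compact groups.
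\begin{quote}
\emph{If neighbors can be synchronized well, by whatever means, can distant vertices be synchronized?}
\end{quote}
Our results are as follows.
\begin{description}
\item[Arbitrary channels, $d\ge3$.] The answer is yes. The error between any two vertices is at most $C$ times the largest error on one edge. The constant does not depend on $d$, on the group, on the size of the matrices or on the channels.
\item[Weak signals, large $d$.] For a reversible channel, weak recovery is possible once the Kesten--Stigum eigenvalue is at least $2/d$. No criterion of this form holds below $1/(2d-1)$.
\item[Dependent and unknown noise.] At low noise, a linear-time algorithm succeeds under finite-range dependence. The law of the noise may be unknown if and only if the center of $\G$ is finite.
\item[Optimal error.] At low noise, and with a generic Gaussian component in the observations, a linear-time algorithm comes arbitrarily close to the Bayes error for distant pairs. No unknown is revealed.
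\end{description}
We do not determine the exact recovery threshold.

Section \ref{sec:Results} states the results. Section \ref{sec:Bayes} relates them to the posterior distribution, and Section \ref{sec:Toy} tests the hypotheses on simple examples. Sections \ref{sec:Main}, \ref{sec:KS} and \ref{sec:Alg} prove the first three theorems. The last one is proved in the appendix.

\vspace{0.3cm}
\noindent{\bf Notations.} For matrices, $\<A,B\>=\Tr(A^*B)$ and $\|A\|_F^2=\<A,A\>$. For a random $m\times m$ matrix, $\|A\|^2=m^{-1}\E\|A\|_F^2$ and $\|A\|_{L^p}^p=\E\|A\|_F^p$. For a linear map on a space of matrices, $\|\cdot\|_\op$ and $\|\cdot\|_\HS$ are the operator and Hilbert--Schmidt norms. Groups are metrizable. Representations are complex and unitary, and $m_\rho$ is the dimension of $\rho$.

\section{Main results}\label{sec:Results}

Except in Theorem \ref{thm:Alg}, the $\theta_x$ are independent and Haar distributed. Given $\theta$, the observations are independent, with $Y_e\sim Q_e(\,\cdot\,|g_e)$. Here edges are oriented in the positive direction, and $Q_e$ is a known probability kernel from $\G$ to a standard Borel space.

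\begin{definition}[\cite{AMMSS}]
Weak recovery is solvable if there are estimators $T_{xy}(Y)\in\G$ for which the total variation distance between the law of $\theta_xT_{xy}(Y)\theta_y^{-1}$ and the Haar measure has positive limit inferior as $|x-y|\to\infty$.
\end{definition}

For a representation $\pi$, we compare the error on an edge, using only the observation on that edge, with the error between two vertices, using all observations:
\begin{align}
\delta_\pi=\sup_e\big\|\pi(g_e)-\E\{\pi(g_e)|Y_e\}\big\|^2,\qquad
\mmse_\pi(x,y)=\big\|\pi(g_{xy})-\E\{\pi(g_{xy})|Y\}\big\|^2 .
\end{align}
Both numbers lie in $[0,1]$.

\begin{theorem}\label{thm:Main}
There is an absolute constant $C$ with the following property. For every $d\ge3$, every compact group, all channels $(Q_e)$ and every irreducible representation $\pi$,
\begin{align}
\sup_{x,y\in\Z^d}\mmse_\pi(x,y)\le C\,\delta_\pi\, .\label{eq:Main}
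\end{align}
In particular, weak recovery is solvable if $\delta_\pi<1/C$ for one nontrivial irreducible $\pi$.
\end{theorem}

If all edges have the same channel, then \eqref{eq:Main} extends to reducible representations by summing over components. Under \eqref{eq:Unbiased}, the estimate $\lambda\pi(Y_e)$ gives $\delta_\pi\le1-\lambda^2$ for each irreducible component of the defining representation. Thus we keep the accuracy assumption of \cite{AMMSS} and discard the identity. Both models of Example \ref{ex:Quant} are covered, and the admissible fraction of hidden entries does not depend on $m$. The theorem in \cite{AMMSS} also allows deterministic unknowns. This cannot be done for general channels (Example \ref{ex:Det}), and under \eqref{eq:Unbiased} our proof allows it too (Remark \ref{rem:Det}).

We next consider observations that carry little information. Suppose all edges have the same channel, and let $(g,Y)$ denote its input and output. Call the channel \emph{reversible} if $(g^{-1},\iota(Y))$ has the same law as $(g,Y)$ for some measurable involution $\iota$. For an irreducible $\pi$, set
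\begin{align}
K^\pi=\E\{\pi(g)|Y\},\qquad \cT_\pi(A)=\E\{K^\pi A(K^\pi)^*\},\qquad \mu_\pi=\|\cT_\pi\|_\op\, .
\end{align}
The map $\cT_\pi$ propagates the second moments of linearized belief propagation. On a tree of degree $2d$, the Kesten--Stigum condition \cite{KS} reads $(2d-1)\mu_\pi>1$. For $\Z_2$ with flip probability $p$ we have $\mu_\pi=(1-2p)^2$.

Take two independent walks from the origin, with steps uniform on $\{e_1,\dots,e_d\}$. Let $r_d$ be the probability that their first steps differ and that they meet later.

\begin{theorem}\label{thm:KS}
Let $d\ge4$, and consider any compact group and any reversible channel. Weak recovery is solvable if some nontrivial irreducible $\pi$ satisfies
\begin{align}
\frac{1}{d\mu_\pi}+\frac{r_d}{\mu_\pi^2}<1\, .\label{eq:KS}
\end{align}
There is an absolute constant $d_0$ such that, for $d\ge d_0$, this holds whenever $\mu_\pi\ge2/d$.
\end{theorem}

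The constant $2$ cannot be replaced by $1/2$. Indeed, the channel that reveals $g$ with probability $p$, and otherwise erases it, has $\mu_\pi=p$. For $p<1/(2d-1)$ the revealed edges do not percolate, so weak recovery fails.

In Example \ref{ex:Sphere}, the defining representation has $K^\pi=Y\,\E|g_{11}|\,e_1e_1^\sT$. Hence $\mu_\pi=(\E|g_{11}|)^2\ge1/(2m)$, and one bit per edge suffices when $d\ge\max(d_0,4m)$.

Our third result drops conditional independence. Let $\G\subseteq{\rm O}(m)$ be a closed subgroup with Lie algebra $\lie$, and let
$\cen=\{A\in\lie:\, hAh^{-1}=A\text{ for all }h\in\G\}$.
This is the Lie algebra of the center of $\G$, so $\cen=0$ exactly when the center is finite. Suppose $Y_e\in\G$, and define the errors $Z_{xy}=\theta_xY_{xy}\theta_y^{-1}$. The distance between two edges is the least $\ell^\infty$ distance between their endpoints.

\begin{definition}
Let $R\ge1$ be an integer. A random pair $(\theta,Y)$ is an $(R,\eps)$-system if:
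\begin{enumerate}
\item The errors on any two sets of edges at distance greater than $R$ are independent.
\item For each $h\in\G$, the field $(hZ_eh^{-1})_e$ has the same law as $(Z_e)_e$.
\item For every edge, $\|Z_e-I\|_{L^2}\le\eps$.
\end{enumerate}
\end{definition}

Any family of $\G$-valued channels with Haar unknowns satisfies the first two conditions with $R=1$. The second one holds because $(h\theta,Y)$ and $(\theta,Y)$ have the same law. Write $\Lambda_n=\{0,\dots,n-1\}^d$. Operations on $m\times m$ matrices, including the exponential, are counted at unit cost.

\begin{theorem}\label{thm:Alg}
Let $d\ge3$. There are $\eps_0,C>0$, depending only on $\G,d,R$, such that the following holds for every $(R,\eps)$-system with $\eps\le\eps_0$. An algorithm that reads the observations in $\Lambda_{Cn}$ and performs at most $Cn^d$ operations outputs elements $\hat\theta_x\in\G$ with
\begin{align}
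\max_{x,y\in\Lambda_n}\big\|\hat\theta_x^{-1}\hat\theta_y-g_{xy}\big\|_{L^2}\le C\eps\, .\label{eq:Alg}
\end{align}
If $\cen=0$, the algorithm depends only on $\G,d,R$. If $\cen\ne0$, it also uses precomputed constants determined by the law of the errors, and $O(\log n)$ of them suffice when that law is stationary. For $\cen\neq0$, no estimator chosen independently of the law satisfies \eqref{eq:Alg}.
\end{theorem}

For instance, one algorithm synchronizes ${\rm SO}(3)$ under all accurate channels, even if they are unknown and differ from edge to edge. No such algorithm exists for ${\rm SO}(2)$.

Finally, we turn to the exact error. Return to Haar unknowns in $\G\subseteq{\rm O}(m)$ and a common channel $Q$. Let $B_e$ be independent $m\times m$ matrices of standard Brownian motions, and observe
\begin{align}
Y^t_e=\big(Y_e,\; t\,g_e+B_e(t)\big)\, .
\end{align}
When $Q$ carries no information, this is the usual Gaussian model with noise variance $1/t$. In the next statement, evaluating one of finitely many fixed functions of a bounded number of observations counts as one operation.

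\begin{theorem}\label{thm:Bayes}
Let $d\ge3$. There are $\eps_1=\eps_1(\G,d)>0$ and a countable set $N=N(\G,d,Q)$ such that the following holds. Suppose that $t\in(0,\infty)\setminus N$ and $\|g_e-\E\{g_e|Y_e^t\}\|_{L^2}\le\eps_1$. For every $\eta>0$ there are $r<\infty$ and an algorithm that computes matrices $(A_x)_{x\in\Lambda_n}$ in $O(n^d)$ operations, such that
\begin{align}
\E\big\|A_x^\sT A_y-g_{xy}\big\|_F^2\le\E\big\|\E\{g_{xy}|Y^t\}-g_{xy}\big\|_F^2+\eta
\end{align}
for all $n$ and all $x,y\in\Lambda_n$ with $|x-y|\ge r$. The conditioning on the right is on the observations of the whole infinite grid.
\end{theorem}

\section{The posterior and long-range order}\label{sec:Bayes}

We first record why a bound on the mean square error gives weak recovery.

\begin{lemma}\label{lem:Weak}
If $\pi$ is nontrivial and irreducible, and $\sup_{x,y}\mmse_\pi(x,y)<1$, then weak recovery is solvable.
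\end{lemma}
\begin{proof}
Let $K=\E\{\pi(g_{xy})|Y\}$, so that $\|K\|^2=1-\mmse_\pi(x,y)$. Choose $T\in\G$ measurably to maximize ${\rm Re}\<K,\pi(T)\>$. The maximum is at least the average under the posterior law of $g_{xy}$, which is $\|K\|_F^2$. Hence $\phi(h)=m_\pi^{-1}{\rm Re}\,\Tr\,\pi(h)$ satisfies $\E\phi(\theta_xT\theta_y^{-1})\ge\|K\|^2$. Since $|\phi|\le1$ and $\phi$ has Haar mean zero, the total variation distance is at least $\|K\|^2/2$.
\end{proof}

The posterior is a spin glass on the Nishimori line, as explained in \cite[Section 3]{AMMSS} and \cite{GS}. If $\tilde\theta$ is a sample from it and $q_x=\theta_x\tilde\theta_x^{-1}$, then conditional independence of $\theta$ and $\tilde\theta$ gives
\begin{align}
\E\,\phi(q_x^{-1}q_y)=1-\mmse_\pi(x,y)\, .
\end{align}
Our bounds therefore give long-range order for this spin glass, with no equivariance assumption on the interaction. Example \ref{ex:Sphere} is a model of spins on a sphere whose interaction is rotation invariant for every realization of the disorder.

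\section{Three toy examples}\label{sec:Toy}

Theorem \ref{thm:Main} fails for $d=2$, because weak recovery for ${\rm SO}(2)$ is then impossible under any noise with a positive $C^2$ density \cite[Theorem 4]{AMMSS}. The following examples concern other features of our statements.

\begin{example}[The linear dependence on $\delta_\pi$ is optimal]
Let $\G$ be the circle, and add noise that is uniform on a centered arc of small length $\eps$. The basic character has $\delta_\pi\le\eps^2$. Reveal all unknowns except $\theta_x$. The posterior of $\theta_x$ is then uniform on an arc, whose length is at least $\eps/2$ with probability at least $2^{-2d}$. Thus $\mmse_\pi(x,y)\ge c_d\,\eps^2$ for all $y\neq x$.
\end{example}

\begin{example}[The unknowns must be random]\label{ex:Det}
In Example \ref{ex:Quant}, suppose one cell contains a neighborhood of the identity. All slowly varying configurations then produce the same observations. Among them, $g_{xy}$ takes every value if $x$ and $y$ are far apart.
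\end{example}

\begin{example}[A central bias must be known]\label{ex:Drift}
Suppose $\cen\ne0$, and choose $A\in\cen$ with $h=e^A\ne I$. With Haar unknowns, compare the two models
\begin{align}
Y_{xy}=g_{xy}\qquad\text{and}\qquad Y_{xy}=g_{xy}\,e^{(y_1-x_1)A/n}\, .
\end{align}
Both are $(1,\|A\|_F/n)$-systems. The observations have the same law, since the second model is the first one for the unknowns $\theta_xe^{x_1A/n}$. Let $P$ be the product of the observations along a path from $0$ to $ne_1$. Then $g_{0,ne_1}$ equals $P$ in the first model and $Ph^{-1}$ in the second. Every estimator has $L^2$ error at least $\|h-I\|_F/2$ in one of them. Letting $n\to\infty$ proves the last assertion of Theorem \ref{thm:Alg}.
\end{example}

\section{Proof of Theorem \ref{thm:Main}}\label{sec:Main}

As in \cite{AMMSS}, we average over random paths and compute a second moment. Without \eqref{eq:Unbiased}, the conditional mean of a path product involves all representations of $\G$, and two paths interact through their common vertices as well as their common edges. Lemmas \ref{lem:One} and \ref{lem:Two} control these two effects.

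Write $m=m_\pi$ and $\delta=\delta_\pi$. All paths in this section and the next are self-avoiding and have at least one edge. Edges are oriented along the path. For a path $\gamma$ from $x$ to $y$, the pairs $(g_e,Y_e)_{e\in\gamma}$ are independent of each other and of $\theta_x$, and each $g_e$ is Haar distributed. With $g_\gamma=g_{xy}$ and $K_e=\E\{\pi(g_e)|Y_e\}$, the ordered product therefore satisfies
\begin{align}
K_\gamma:=\prod_{e\in\gamma}K_e=\E\big\{\pi(g_\gamma)\,\big|\,(Y_e)_{e\in\gamma}\big\}\, .
\end{align}
Define
\begin{align}
\kappa_\gamma=\E\{K_\gamma|g_\gamma\},\qquad a_\gamma=\|K_\gamma\|^2=\frac1m\E\<\pi(g_\gamma),K_\gamma\>,\qquad b_\gamma=\|\kappa_\gamma\|^2 .
\end{align}
In particular $a_e\ge1-\delta$.

For each irreducible $\rho$, let $M_\gamma(\rho)$ be the map $X\mapsto\E\{K_\gamma X\rho(g_\gamma)^*\}$ on $m\times m_\rho$ matrices. This is the Fourier coefficient of $\kappa_\gamma$, viewed as a function on $\G$. Let $M_\gamma=\bigoplus_\rho M_\gamma(\rho)$. Independence and Plancherel's formula give
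\begin{align}
M_{\gamma_1\gamma_2}=M_{\gamma_1}M_{\gamma_2},\qquad b_\gamma=\|M_\gamma\|_2^2,\qquad\text{where }\ \|M\|_2^2:=\sum_\rho\frac{m_\rho}{m}\|M(\rho)\|_\HS^2\, .\label{eq:Planch}
\end{align}

\begin{lemma}\label{lem:One}
Suppose $\delta\le10^{-3}$. Every path $\gamma$ has $a_\gamma>0$ and $b_\gamma\le(1+4\delta)a_\gamma^2$. If $\gamma$ is a concatenation $\gamma_1\gamma_2$, then $a_\gamma\ge(1-4\delta)a_{\gamma_1}a_{\gamma_2}$.
\end{lemma}
\begin{proof}
By Schur orthogonality, the Fourier transform of the function $\pi$ is the orthogonal projection $\Pi$ onto the unit vector $u=I/\sqrt m$ in the block $\rho=\pi$. That block has weight one in \eqref{eq:Planch}, and $a_\gamma=\<u,M_\gamma u\>$.

Set $D_e=\Pi-M_e$. We claim that
\begin{align}
\|D_e\|_2\le\delta^{1/2},\qquad \|D_e\|_\op\le\delta^{1/4}.\label{eq:Gap}
\end{align}
The first bound follows from $\|D_e\|_2=\|\pi(g_e)-\kappa_e\|\le\|\pi(g_e)-K_e\|$. It implies $\|D_e(\rho)\|_\op^2\le\delta m/m_\rho$, which is useless when $m_\rho$ is much smaller than $m$. For a complementary bound, put $W=\pi(g_e)-K_e$. Subtracting a conditional expectation decreases second moments, so
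\begin{align*}
|\<X',D_e(\rho)X\>|^2\le m_\rho\,\E\|X'^*WX\|_F^2\le m_\rho\,\E\|X'^*\pi(g_e)X\|_F^2=\frac{m_\rho}{m}\|X\|_F^2\|X'\|_F^2\, .
\end{align*}
Multiplying the two bounds on $\|D_e(\rho)\|_\op^2$ proves \eqref{eq:Gap}.

We now show by induction on the length that $a_\gamma>0$ and
\begin{align}
M_\gamma=a_\gamma(\Pi+N_\gamma),\qquad \Pi N_\gamma\Pi=0,\qquad\|N_\gamma\|_2\le2\sqrt\delta\, .\label{eq:Cone}
\end{align}
For one edge, $a_eN_e=\Pi D_e\Pi-D_e$, so $\|N_e\|_2\le\sqrt\delta/(1-\delta)$. For a longer path $\gamma=e\gamma'$ we have $M_\gamma=a_{\gamma'}(\Pi-D_e)(\Pi+N_{\gamma'})$. Writing $\Pi^\perp={\rm Id}-\Pi$, we get
\begin{align*}
a_\gamma&=a_{\gamma'}\big(a_e-\<u,D_eN_{\gamma'}u\>\big)\ge(1-3\delta)a_{\gamma'}\, ,\\
\|\Pi^\perp M_\gamma\|_2&\le a_{\gamma'}\big(\|D_e\|_2+\|D_e\|_\op\|N_{\gamma'}\|_2\big)\le a_{\gamma'}\sqrt\delta\,(1+2\delta^{1/4})\, .
\end{align*}
Since $(1+2\delta^{1/4})/(1-3\delta)\le\sqrt2$, this gives $\|\Pi^\perp N_\gamma\|_2^2\le2\delta$. Removing the last edge instead of the first gives $\|N_\gamma\Pi^\perp\|_2^2\le2\delta$. The decomposition $N_\gamma=\Pi^\perp N_\gamma+\Pi N_\gamma\Pi^\perp$ is orthogonal, so \eqref{eq:Cone} follows.

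Finally, $b_\gamma=a_\gamma^2(1+\|N_\gamma\|_2^2)$ and $a_{\gamma_1\gamma_2}=a_{\gamma_1}a_{\gamma_2}(1+\<u,N_{\gamma_1}N_{\gamma_2}u\>)$. Both assertions now follow from \eqref{eq:Cone}.
\end{proof}

Let $\gamma,\gamma'$ be paths from $x$ to $y$ with $k+1$ common vertices, and write $k=k(\gamma,\gamma')$. These vertices cut $\gamma$ into segments $\gamma_1,\dots,\gamma_k$. Put $F_i=K_{\gamma_i}$ if $\gamma_i$ is a single edge that $\gamma'$ also uses, and $F_i=\kappa_{\gamma_i}$ otherwise. Define
\begin{align}
\cS_i(A)=\E\{F_iAF_i^*\},\qquad V(\gamma|\gamma')=\frac1m\Tr\big(\cS_1\circ\dots\circ\cS_k(I)\big)\, .
\end{align}

\begin{lemma}\label{lem:Two}
For any value of $\delta$,
\begin{align}
\frac1m\big|\E\<K_\gamma,K_{\gamma'}\>\big|\le\sqrt{V(\gamma|\gamma')\,V(\gamma'|\gamma)}\, .\label{eq:Decouple}
\end{align}
If $\delta\le10^{-3}$, then $V(\gamma|\gamma')\le(1+40\delta)^k\,a_\gamma^2$.
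\end{lemma}
\begin{proof}
Let $\cF$ be generated by the unknowns at the common vertices and the observations on the common edges. Given $\cF$, the matrices $K_\gamma$ and $K_{\gamma'}$ are independent. Moreover, $\cF$ is generated by $\theta_x$, the differences $g_{\gamma_i}$ and the common observations. Hence $\E\{K_\gamma|\cF\}=F_1\cdots F_k$, with independent factors, and its squared norm is $V(\gamma|\gamma')$. The Cauchy--Schwarz inequality gives \eqref{eq:Decouple}. The two paths need not visit their common vertices in the same order.

For $A\succeq0$, replacing $F$ by a conditional expectation decreases $\E\{FAF^*\}$ in the semidefinite order. Also $\E\{\pi(g)A\pi(g)^*\}=m^{-1}\Tr(A)I$ for Haar $g$. It follows that
\begin{align}
\cS_i(A)\preceq c_i\,m^{-1}\Tr(A)\,I\qquad\text{for all }A\succeq0\label{eq:Dom}
\end{align}
holds with $c_i=1$. We use this value for segments of length at most two. A longer segment has the form $\gamma_i=e\gamma^\circ e'$, and then $F_i$ is a conditional expectation of $K_e\kappa_{\gamma^\circ}K_{e'}$. Integrating these three independent factors from the right to the left shows that \eqref{eq:Dom} holds with $c_i=b_{\gamma^\circ}$.

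In all cases, Lemma \ref{lem:One} and $a_e\ge1-\delta$ give
\begin{align*}
c_i\le(1+4\delta)(1-4\delta)^{-4}(1-\delta)^{-4}a_{\gamma_i}^2,\qquad\prod_{i=1}^ka_{\gamma_i}^2\le(1-4\delta)^{-2k}a_\gamma^2\, .
\end{align*}
Now use $V(\gamma|\gamma')\le\prod_ic_i$ and $(1+4\delta)(1-4\delta)^{-6}(1-\delta)^{-4}\le1+40\delta$.
\end{proof}

The next lemma is a version, with both endpoints fixed, of the exponential intersection tails of \cite{BPP}. Superposing random slopes on all scales is an idea of H\"aggstr\"om and Mossel \cite{HM}.

\begin{lemma}\label{lem:Paths}
There are absolute constants $s_0,C_0>0$ such that any distinct $x,y\in\Z^d$, $d\ge3$, are joined by a random path whose law $\nu$ satisfies
\begin{align}
\sum_{\gamma,\gamma'}\nu(\gamma)\nu(\gamma')(1+s)^{k(\gamma,\gamma')}\le1+C_0s\qquad\text{for }0\le s\le s_0\, .
\end{align}
\end{lemma}
\begin{proof}
Choose a doubly infinite self-avoiding path $P$ in $\Z^{d-2}$ through the projections of $x$ and $y$. Then $\Z^2\times P$ is a copy of $\Z^3$ containing both points. We may thus assume $d=3$, $x=0$ and $y=(n,y_2,y_3)$ with $n\ge|y_2|,|y_3|$.

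Let $U_{ji}$ be independent and uniform on $[-1,1]^2$. For $0\le t\le n$, set
\begin{align}
X(t)=\frac tn(y_2,y_3)+\sum_{j,i}2^{-j/4}\,U_{ji}\,\big(2^j-|t-i2^j|\big)_+\, .
\end{align}
The sum is over integers $j\ge0$ and $i$ with $[(i-1)2^j,(i+1)2^j]\subseteq[0,n]$. Each coordinate of $X$ has Lipschitz constant at most $1+2\sum_j2^{-j/4}<14$. Let $z_t=\lfloor X(t)\rfloor$. For $t=1,\dots,n$, the path steps from $(t-1,z_{t-1})$ to $(t,z_{t-1})$ and then follows a shortest path to $(t,z_t)$. It is self-avoiding and has at most $29$ vertices in each plane $\{t\}\times\Z^2$.

Let $X'$ be an independent copy, and let $I_t$ be the indicator of $|X(t)-X'(t)|_\infty\le29$. The two paths can meet in plane $t$ only if $I_t=1$. Hence $k\le29\sum_{t=1}^nI_t$.

Fix integers $0\le t'<t\le n$ and put $r=\min(t-t',n-t)$. If $r\ge2$, choose $j$ with $2^{j+1}\le r<2^{j+2}$ and $i$ with $|t-i2^j|\le2^{j-1}$. The term $(j,i)$ is supported in $[t',n]$. Given all the other terms, $X(t)$ is uniform on a square of side at least $2^{3j/4}$. Therefore, for every $r\ge0$,
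\begin{align*}
\prob\big(I_t=1\,\big|\,X',\,X|_{[0,t']}\big)\le C(1+r)^{-3/2}.
\end{align*}
The sum of the right side over $t>t'$ is at most an absolute constant $A$. Set $\beta=(1+s)^{29}-1$. Expanding the product and conditioning successively gives
\begin{align*}
\E(1+s)^k\le\E\prod_{t=1}^n(1+\beta I_t)\le\sum_{l\ge0}(\beta A)^l,
\end{align*}
which is at most $1+C_0s$ for small $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Main}]
Since $\mmse_\pi\le1$, we may assume $\delta\le\min(10^{-3},s_0/40)$. For $x\neq y$, take $\nu$ from Lemma \ref{lem:Paths} and set
\begin{align}
T=\sum_\gamma\nu(\gamma)\,\frac{K_\gamma}{a_\gamma}\, .\label{eq:Estimator}
\end{align}
Then $m^{-1}\E\<\pi(g_{xy}),T\>=1$. By Lemmas \ref{lem:Two} and \ref{lem:Paths},
\begin{align*}
\mmse_\pi(x,y)\le\|T-\pi(g_{xy})\|^2=\|T\|^2-1\le40\,C_0\,\delta\, .
\end{align*}
The assertion about weak recovery follows from Lemma \ref{lem:Weak}.
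\end{proof}

\begin{remark}\label{rem:Det}
Suppose that $\theta$ is deterministic and \eqref{eq:Unbiased} holds. In \eqref{eq:Estimator}, replace $K_\gamma/a_\gamma$ by the estimate $\lambda^{-|\gamma|}\prod_{e\in\gamma}Y_e$ of \cite{AMMSS}. Given the observations on the common edges, its mean has norm at most $\lambda^{-k}$. The proof of \eqref{eq:Decouple} and Lemma \ref{lem:Paths} then bound the squared error by $C_0(\lambda^{-2}-1)$, whenever $\lambda^{-2}\le1+s_0$.
\end{remark}

\section{Proof of Theorem \ref{thm:KS}}\label{sec:KS}

We first arrange that $\pi$ maximizes $\mu_\rho$ among nontrivial irreducible representations. Partition the bounded range of $K^\pi$ into finitely many small cells, and let $q(Y)$ be the cell containing $K^\pi$. Replace $Y$ by $(q(Y),q(\iota Y))$. This only discards information, and the new channel is reversible. It changes $K^\pi$ by at most the diameter of a cell, so \eqref{eq:KS} persists for a fine partition.

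The output now takes finitely many values, and each posterior of $g$ has a bounded density. Plancherel's formula gives $\sum_\rho\mu_\rho\le\sum_\rho\E\|K^\rho\|_F^2<\infty$. Hence the supremum of $\mu_\rho$ over nontrivial $\rho$ is attained, and a maximizer satisfies \eqref{eq:KS}. Rename it $\pi$, and write $\mu=\mu_\pi\le1$ and $\cT=\cT_\pi$.

We keep the notation of Section \ref{sec:Main}. By reversibility, the pairs $(g_e,K_e)$ along any path are identically distributed, and the maps $M(\rho)=M_e(\rho)$ are self-adjoint. In particular $\cT=M(\pi)$ is self-adjoint. It preserves the positive semidefinite cone, so the Perron--Frobenius theorem for cones gives $A\succeq0$ with $\|A\|_F=1$ and $\cT(A)=\mu A$. Since $A\preceq I$ and $\Tr A\ge1$, a path of length $n$ satisfies
\begin{align}
a_\gamma=m^{-1}\Tr\,\cT^n(I)\ge\mu^n/m\, .\label{eq:First}
\end{align}
For a path $\gamma$ of length $j$, let $\cB_j(A)=\E\{\kappa_\gamma A\kappa_\gamma^*\}$.

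\begin{lemma}\label{lem:Bubble}
For $j\ge2$ and $A\succeq0$, we have $\|\cB_j(A)\|_F\le\mu^{2j-2}\|A\|_F$.
\end{lemma}
\begin{proof}
We first show that $\|M(\rho)\|_\op\le\mu$ for every $\rho$. For trivial $\rho$ the map vanishes, since $\E K^\pi=0$. In general, $M(\rho)X=\E\{K^\pi X(K^\rho)^*\}$. The singular value decomposition gives $X=X_1X_2^*$ with $\|X_iX_i^*\|_F=\|X\|_F$. Factor $X'$ in the same way. Then
\begin{align*}
|\<X',M(\rho)X\>|^2&=\big|\E\<X_2'^*K^\rho X_2,\,X_1'^*K^\pi X_1\>\big|^2\\
&\le\<X_2'X_2'^*,\cT_\rho(X_2X_2^*)\>\,\<X_1'X_1'^*,\cT_\pi(X_1X_1^*)\>\le\mu_\rho\,\mu\,\|X\|_F^2\|X'\|_F^2\, ,
\end{align*}
and $\mu_\rho\le\mu$ for nontrivial $\rho$.

Let $A,B\succeq0$ act on $m\times m_\rho$ matrices by left multiplication. Plancherel's formula for $B^{1/2}\kappa_\gamma A^{1/2}$ reads
\begin{align}
\<B,\cB_j(A)\>=\sum_\rho m_\rho\big\|B^{1/2}M(\rho)^jA^{1/2}\big\|_\HS^2\, .\label{eq:Bj}
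\end{align}
Apply H\"older's inequality for Schatten norms, with exponents $4,\infty,4$, to the factors $B^{1/2}M(\rho)$, $M(\rho)^{j-2}$ and $M(\rho)A^{1/2}$. Since $M(\rho)$ is self-adjoint,
\begin{align*}
\big\|B^{1/2}M(\rho)^jA^{1/2}\big\|_\HS^2\le\mu^{2j-4}\big\|B^{1/2}M(\rho)^2B^{1/2}\big\|_\HS\,\big\|A^{1/2}M(\rho)^2A^{1/2}\big\|_\HS\, .
\end{align*}
Sum over $\rho$, and use Cauchy--Schwarz and \eqref{eq:Bj} with $j=2$. Conditional Jensen gives $\cB_2(A)\preceq\cT^2(A)$, so
\begin{align*}
\<B,\cB_j(A)\>\le\mu^{2j-4}\<B,\cB_2(B)\>^{1/2}\<A,\cB_2(A)\>^{1/2}\le\mu^{2j-2}\|A\|_F\|B\|_F\, .
\end{align*}
Taking $B=\cB_j(A)$ proves the lemma.
\end{proof}

Suppose that $\gamma,\gamma'$ have the same endpoints and the same length $n$, and visit each common vertex at the same time. A segment of length one is then a common edge. Let $n_1$ be the number of such segments and $n_2$ the number of longer ones. Lemma \ref{lem:Bubble} gives $V(\gamma|\gamma')\le\mu^{2n-n_1-2n_2}$, and likewise for $V(\gamma'|\gamma)$. If all pairs in the support of $\nu$ are of this kind, then \eqref{eq:Decouple} and \eqref{eq:First} show that the estimator \eqref{eq:Estimator} satisfies
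\begin{align}
\|T\|^2\le m^2\,\E_{\nu\times\nu}\,\mu^{-n_1-2n_2}\, .\label{eq:Second}
\end{align}
We bound this expectation by decomposing at meeting times, as in the second moment method for oriented percolation \cite{CD}.

\begin{lemma}\label{lem:Bridge}
Under \eqref{eq:KS}, any two distinct vertices are joined by such a random path, with $\E_{\nu\times\nu}\,\mu^{-n_1-2n_2}\le C(d,\mu)$.
\end{lemma}
\begin{proof}
First let the endpoints be opposite corners of a cube of side $l$, and let $\nu$ be uniform on shortest paths. Up to reflections, this is the walk $S$ with steps uniform on $\{e_1,\dots,e_d\}$, conditioned on $S_{dl}=(l,\dots,l)$. Let $p_t=\max_z\prob(S_t=z)$. By Stirling's formula, $p_t$ is of order $t^{-(d-1)/2}$, and the conditioning event has probability $p_{dl}$.

Cut a pair of unconditioned walks into excursions at their meeting times. Give weight $\mu^{-1}$ to an excursion of length one and weight $\mu^{-2}$ to a longer one. The sum of probability times weight over all finite excursions is $w=1/(d\mu)+r_d/\mu^2<1$. If both walks reach $(l,\dots,l)$ in $k$ excursions, one excursion has length $t\ge dl/k$. The other excursions determine its length and displacement, so its possible shapes have total probability at most $p_t^2$. The expectation is therefore at most
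\begin{align*}
p_{dl}^{-2}\sum_{k\ge1}k\,w^{k-1}\mu^{-2}\sup_{t\ge dl/k}p_t^2\le C_d\,\mu^{-2}\sum_{k\ge1}k^dw^{k-1}<\infty\, ,
\end{align*}
uniformly in $l$.

For general endpoints, assume $x=0$ and $y_1\ge|y_i|$ for all $i$. Let $t_i=\lfloor(y_1+y_i)/2\rfloor$, and define $z(t)\in\Z^d$ by $z_i(t)=\min(t,2t_i-t)$ for $0\le t\le y_1$. Then $z_1(t)=t$, $z(0)=0$ and $|z(y_1)-y|_\infty\le1$. The $t_i$ cut $[0,y_1]$ into at most $d$ intervals. For each interval $[a,b]$ with $b-a\ge3$, the points $z(a+1)$ and $z(b-1)$ are opposite corners of a cube. Join them by an independent path as above.

These pieces lie in slabs orthogonal to $e_1$. Each slab is separated from the next by at least one hyperplane, and none contains $x$ or $y$. Connect the pieces to each other and to $x,y$ by fixed paths, making all transversal moves in one hyperplane of each gap. The fixed paths have total length bounded in terms of $d$. The resulting path is self-avoiding, and the expectation factors over the pieces and the fixed paths.
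\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:KS}]
With $K=\E\{\pi(g_{xy})|Y\}$ we have $1=m^{-1}\E\<K,T\>\le\|K\|\,\|T\|$. By \eqref{eq:Second} and Lemma \ref{lem:Bridge}, $1-\mmse_\pi(x,y)=\|K\|^2$ is bounded below uniformly in $x,y$. Lemma \ref{lem:Weak} gives weak recovery.

It remains to estimate $r_d$. A first meeting at time two has probability at most $d^{-2}$, and a meeting at time $t$ has probability at most $p_t$. The sequence $p_t$ is nonincreasing, and $p_t=t!/d^t$ for $t\le d$. Stirling's formula gives $p_{kd}\le3\sqrt{kd}\,(6k)^{-d/2}$. Hence
\begin{align*}
r_d\le d^{-2}+p_3+d\,p_4+d\sum_{k\ge1}p_{kd}=d^{-2}+O(d^{-3})\, .
\end{align*}
For $\mu_\pi\ge2/d$, the left side of \eqref{eq:KS} is at most $3/4+O(1/d)$.
\end{proof}

\section{Proof of Theorem \ref{thm:Alg}}\label{sec:Alg}

We repeatedly replace the system by a coarser one with smaller errors. Multiscale schemes of this kind were used for $\Z_2$ in \cite{AMMSS,EA}. For a continuous group we alternate two steps. The first turns a second moment bound into a fourth moment bound. The second uses the fourth moment to linearize, and then gains from averaging.

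Set $Y_{yx}=Y_{xy}^{-1}$ and $\xi_e=\|Z_e-I\|_F$. The Frobenius distance on $\G$ is invariant under left and right multiplication. Thus the product of the observations along a path $\gamma$ from $x$ to $y$ is within $\sum_{e\in\gamma}\xi_e$ of $g_{xy}$.

For a side length $L$, let $B_v=Lv+\Lambda_L$. Each step defines new unknowns $\theta'_v$, new observations $Y'_{vw}$, and links $U_x\in\G$ that estimate $(\theta'_v)^{-1}\theta_x$ for $x\in B_v$. The new unknowns appear only in the analysis. We call the step a \emph{coarsening} if it has the following properties.
\begin{enumerate}
\item $Y'_{vw}$ is computed from the observations in $B_v\cup B_w$, and $U_x$ from those in $B_v$, in a bounded number of operations.
\item $\theta'_v$ is a function of $(\theta,Y)$ in $B_v$. Replacing $\theta$ by $h\theta$ replaces it by $h\theta'_v$.
\item The new error $Z'_{vw}$ is a function of the errors in $B_v\cup B_w$, and this function commutes with simultaneous conjugation.
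\item $\|\theta'_vU_x-\theta_x\|_F\le C\sum_{e\subset B_v}\xi_e$ for $x\in B_v$, where $C=C(\G,d,L)$.
\end{enumerate}
By property 3, a coarsening preserves the first two conditions in the definition of a system, with the same $R$.

\begin{lemma}\label{lem:Robust}
There are $L_1,C_1$ and a coarsening of side $L_1$, depending only on $d,R$, such that $\|Z'_{vw}-I\|_{L^4}\le C_1\eps$ for every $(R,\eps)$-system.
\end{lemma}
\begin{proof}
We use a standard median in a metric space, as in \cite{HS}. Given seven points, find for each one the smallest closed ball centered there that contains at least four of the points. Let $\med$ be the first point for which this radius is least. If four points are within $r$ of some $c$, then $\med$ is within $3r$ of $c$. Indeed, its ball has radius at most $2r$ and contains one of those four points. On $\G$, the median commutes with left and right multiplication.

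\smallskip
\noindent{\bf 1. Anchors and paths.} Choose generic points $p_1,\dots,p_7\in(0,1)^d$. For each $v\in\Z^d$, draw the segments from $v+p_i$ to $v+p_j$, labelled $\{i,j\}$. For adjacent $v,w$, draw the segment from $v+p_i$ to $w+p_i$, labelled $\{i\}$. Since $d\ge3$, segments with disjoint labels do not meet. The three sides of a triangle have no common point. Hence the labels of the segments through any one point share an index. By periodicity and compactness, the same holds for the segments meeting any ball of a sufficiently small fixed radius.

Dilate by a large $L_1$ and approximate by lattice paths. This gives anchors $x_{v,1},\dots,x_{v,7}\in B_v$, paths in $B_v$ between each pair of them, and paths in $B_v\cup B_w$ from $x_{v,i}$ to $x_{w,i}$. For any edge, the labels of the paths passing within distance $R$ of it share an index. Let $l_0$ bound the lengths of the paths.

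\smallskip
\noindent{\bf 2. The coarsening.} In block $v$, let $P^v_{ij}$ be the product of the observations from anchor $i$ to anchor $j$, with $P^v_{ii}=I$. Choose the first pair $(r_v,s_v)$ of distinct indices minimizing
\begin{align}
\max_{i,j\ne s_v}\big\|P^v_{r_vi}P^v_{ij}P^v_{jr_v}-I\big\|_F\, .\label{eq:Score}
\end{align}
Let $S_i$ be the product of the observations from $x_{v,i}$ to $x_{w,i}$. Define
\begin{align*}
f^v_i=\theta_{x_{v,i}}P^v_{ir_v},\qquad\theta'_v=\med_i\,f_i^v,\qquad Y'_{vw}=\med_i\big(P^v_{r_vi}\,S_i\,P^w_{ir_w}\big)\, .
\end{align*}
Let $U_x$ be the product of the observations along a fixed shortest path from $x_{v,r_v}$ to $x$.

Properties 1 and 2 are immediate. A product of observations from $x$ to $y$ equals $\theta_x^{-1}(\prod Z_e)\theta_y$. Substituting this, the unknowns cancel from \eqref{eq:Score} and from $Z'_{vw}$, which gives property 3. Likewise $\theta'_vU_x\theta_x^{-1}$ is a product of a bounded number of errors in $B_v$, which gives property 4.

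\smallskip
\noindent{\bf 3. The new error.} Fix adjacent $v,w$. Let $\Delta=l_0\max\min(\xi_e,\xi_{e'})$, where the maximum is over edges $e,e'\subset B_v\cup B_w$ at distance greater than $R$. Such pairs are independent, so
\begin{align}
\E\Delta^4\le l_0^4\sum_{e,e'}\E\xi_e^2\,\E\xi_{e'}^2\le C(d,R)\,\eps^4.\label{eq:Fourth}
\end{align}
The paths within distance $R$ of the edge with the largest error in $B_v\cup B_w$ share an index $i_0$. Every path in $B_v\cup B_w$ whose label omits $i_0$ has error at most $\Delta$.

The choice $s_v=i_0$ makes \eqref{eq:Score} at most $3\Delta$, so the minimizer does as well. For $i,j\notin\{s_v,i_0\}$ it follows that
\begin{align*}
\|f_i^v-f_j^v\|_F\le\|P^v_{ir_v}-P^v_{ij}P^v_{jr_v}\|_F+\|\theta_{x_{v,i}}P^v_{ij}-\theta_{x_{v,j}}\|_F\le4\Delta\, .
\end{align*}
Thus $\|\theta'_v-f^v_i\|_F\le12\Delta$ for these $i$. The same holds in block $w$. At least four indices lie outside $\{s_v,s_w,i_0\}$. For each of them, $P^v_{r_vi}S_iP^w_{ir_w}$ is within $\Delta$ of $(f_i^v)^{-1}f_i^w$, and hence within $25\Delta$ of $(\theta'_v)^{-1}\theta'_w$. Therefore $\|Z'_{vw}-I\|_F\le75\Delta$, and \eqref{eq:Fourth} completes the proof.
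\end{proof}

The second step is a form of Balaban's block average for lattice gauge fields \cite{Bal}.

\begin{lemma}\label{lem:Average}
Consider an $(R,\eps)$-system with $\eps\le1$ and $\sup_e\|Z_e-I\|_{L^4}\le\eps$. For every $L$ there is a coarsening of side $L$ with
\begin{align}
\|Z'_{vw}-I\|_{L^2}\le C_2L^{1-d/2}\,\eps+C_3\,\eps^2,
\end{align}
where $C_2=C_2(d,R)$ and $C_3=C_3(\G,d,L)$. It depends on the law of the errors only through one element of $\cen$ for each new edge.
\end{lemma}
\begin{proof}
Let ${\sf P}$ be the orthogonal projection of the real $m\times m$ matrices onto $\lie$. It commutes with conjugation by $\G$, and ${\sf P}I=0$. For $h_1,\dots,h_k\in\G$, set
\begin{align*}
\mean_i\,h_i=\exp\Big(\frac1k\sum_{i=1}^k{\sf P}(h_ih_1^{-1})\Big)\,h_1\, .
\end{align*}
This smooth map commutes with left and right multiplication. Its differential at $(I,\dots,I)$ is the arithmetic mean on $\lie$.

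Let $U_x$ be the product of the observations along a fixed shortest path from $Lv$ to $x\in B_v$, and let $E_x$ be the product of the errors along that path. Let $w=v+e_a$ and $x'=x+Le_a$. Let $S_x$ and $W_x$ be the products of the observations and of the errors along the straight path from $x$ to $x'$. With means taken over $x\in B_v$, define
\begin{align*}
\theta'_v=\mean_x\big(\theta_xU_x^{-1}\big),\qquad\tilde Y_{vw}=\mean_x\big(U_xS_xU_{x'}^{-1}\big)\, .
\end{align*}
The corresponding error is
\begin{align*}
\tilde Z_{vw}=\mean_x(E_x^{-1})\cdot\mean_x(E_xW_xE_{x'}^{-1})\cdot\big(\mean_x(E_{x'}^{-1})\big)^{-1}.
\end{align*}
To first order, the contributions of $E_x$ and $E_{x'}$ cancel. Hence
\begin{align}
\Big\|\tilde Z_{vw}-I-\sum_ec_e\,{\sf P}Z_e\Big\|_F\le C(\G,d,L)\sum_{e\subset B_v\cup B_w}\xi_e^2\, ,\label{eq:Taylor}
\end{align}
where $c_e$ is the fraction of the $L^d$ straight paths that use $e$. When all errors are near the identity, this is Taylor's formula on the embedded submanifold $\G$. Otherwise it holds because the left side is bounded.

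We have $c_e\le L^{1-d}$ and $\sum_ec_e=L$, so $\sum_ec_e^2\le L^{2-d}$. Let $\beta=\sum_ec_e\,\E\,{\sf P}Z_e$. Finite-range dependence gives
\begin{align}
\Big\|\sum_ec_e\,{\sf P}Z_e-\beta\Big\|_{L^2}\le C_2L^{1-d/2}\,\eps\, .\label{eq:Var}
\end{align}
Conjugation invariance shows that $\beta\in\cen$, and clearly $\|\beta\|_F\le L\eps$. Set $Y'_{vw}=\tilde Y_{vw}e^{-\beta}$. Since $e^{-\beta}$ is central, $Z'_{vw}=\tilde Z_{vw}e^{-\beta}$. This subtracts $\beta$ from the linear term in \eqref{eq:Taylor}, with a further remainder bounded by $C(\G,d,L)(\eps^2+\sum_e\xi_e^2)$. By the fourth moment assumption, all remainders have $L^2$ norm $O(\eps^2)$. Together with \eqref{eq:Var}, this proves the bound.

Properties 1--3 follow from the formulas. Property 4 holds because $\theta'_vU_x\theta_x^{-1}=\mean_y(E_y^{-1})E_x$ is a smooth function of the errors, equal to $I$ when they all equal $I$.
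\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Alg}]
Since $d\ge3$, we can choose $L_2$ with $C_1C_2L_2^{1-d/2}\le1/4$. Apply Lemma \ref{lem:Robust}, and then Lemma \ref{lem:Average} with side $L_2$. For $\eps\le\eps_0$ small enough, this turns an $(R,\eps)$-system into an $(R,\eps/2)$-system, with blocks of side $L=L_1L_2$.

Iterating gives $(R,2^{-j}\eps)$-systems $(\theta^{(j)},Y^{(j)})$. Multiplying the links of the two steps gives elements $U^{(j)}_x$ with
\begin{align*}
\big\|\theta^{(j+1)}_{\lfloor x/L\rfloor}U_x^{(j)}-\theta_x^{(j)}\big\|_{L^2}\le C\,2^{-j}\eps\, .
\end{align*}
Let $k$ be least with $L^k\ge n$. The observations in $\Lambda_{L^k}$ determine $Y^{(j)}$ and $U^{(j)}$ in $\Lambda_{L^{k-j}}$ for $j<k$. Set $\hat\theta^{(k)}_0=I$, and descend by $\hat\theta^{(j)}_x=\hat\theta^{(j+1)}_{\lfloor x/L\rfloor}U_x^{(j)}$. Summing the link errors gives $\|\theta_0^{(k)}\hat\theta_x^{(j)}-\theta_x^{(j)}\|_{L^2}\le2C\,2^{-j}\eps$. Hence
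\begin{align}
\big\|(\hat\theta^{(j)}_x)^{-1}\hat\theta^{(j)}_y-(\theta^{(j)}_x)^{-1}\theta^{(j)}_y\big\|_{L^2}\le4C\,2^{-j}\eps\qquad\text{for }x,y\in\Lambda_{L^{k-j}}\, .\label{eq:Levels}
\end{align}
The case $j=0$ is \eqref{eq:Alg}. The number of operations is $O(\sum_jL^{d(k-j)})=O(n^d)$.

If $\cen=0$, all the constants $\beta$ vanish. Choose all paths and orderings to be translates of those in the block at the origin. If the errors are stationary, $\beta$ then depends only on the level and on the direction of the edge. The converse for $\cen\ne0$ was proved in Example \ref{ex:Drift}.
\end{proof}

\appendix

\section{Proof of Theorem \ref{thm:Bayes}}

It is a familiar principle that a small generic amount of extra information decorrelates a posterior \cite{Mon,EAM}. We need a version for functions of the differences $g_e$. Call a function \emph{local} if it is bounded, real valued, and depends on finitely many of the pairs $(g_e,Y_e^t)$. Let $\tau_y$ denote translation by $y$.

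\begin{lemma}\label{lem:Cov}
For all $t>0$ outside a countable set, and all local functions $f$ and $P$,
\begin{align}
\lim_{|y|\to\infty}\E\,\big|\Cov(f,\tau_yP\,|\,Y^t)\big|=0\, .
\end{align}
\end{lemma}
\begin{proof}
First let $f,P$ be monomials in the entries of the $g_e$. Since $Y^t$ is sufficient for $\theta$ given all observations up to time $t$, the process $f_t=\E\{f|Y^t\}$ is a martingale. Thus $\E f_t^2$ is nondecreasing. Exclude its discontinuity points, for all of the countably many monomials $f$. For the remaining $t$, we have $f_{t+s}\to f_t$ in $L^2$ as $s\downarrow0$.

Fix $s>0$. The increments $sg_e+B_e(t+s)-B_e(t)$ are Gaussian given $(\theta,Y^t)$. A product of rescaled Hermite polynomials of their entries gives $\hat P\in L^2$ with $\E\{\hat P|\theta,Y^t\}=P$. Since $\hat P$ is a function of $(Y^t,Y^{t+s})$,
\begin{align*}
\Cov(f,\tau_yP|Y^t)&=\E\big\{(f_{t+s}-f_t)\,\tau_y\hat P\,\big|\,Y^t\big\}\\
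&=\E\big\{(f_{t+s}-f_t)\,\tau_yP\,\big|\,Y^t\big\}+\E\big\{(f_{t+s}-f_t)\,\tau_y(\hat P-P)\,\big|\,Y^t\big\}\, .
\end{align*}
The last term tends to zero in $L^1$ as $|y|\to\infty$. To see this, approximate $f_{t+s}-f_t$ in $L^2$ by a function of $(Y^t,Y^{t+s})$ on finitely many edges. For large $|y|$, this function and $\tau_y(\hat P-P)$ are independent given $(\theta,Y^t)$, and the latter has conditional mean zero. The other term has $L^1$ norm at most $\E|f_{t+s}-f_t|$, because $|P|\le1$. Letting $s\downarrow0$ proves the claim for monomials.

By the Stone--Weierstrass theorem, any local function is an $L^2$ limit of finite sums of monomials times bounded functions of $Y^t$. Functions of $Y^t$ factor out of the conditional covariance. The general case follows by Cauchy--Schwarz and stationarity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Bayes}]
Let $N$ be the exceptional set of Lemma \ref{lem:Cov}. Take $\eps_0$ from Theorem \ref{thm:Alg} with $R=1$, and put $\eps_1=\eps_0/2$. On each edge, round $\E\{g_e|Y^t_e\}$ to a nearest point of $\G$. This at most doubles the error and yields a stationary $(1,\eps_0)$-system. Fix a level $j$, and run the algorithm of Section \ref{sec:Alg} on this system, using at least $j$ levels.

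For $x,y\in\Lambda_n$, write $v=\lfloor x/L^j\rfloor$ and $w=\lfloor y/L^j\rfloor$. Set
\begin{align*}
\alpha_x=\theta_x^{-1}\theta_v^{(j)},\qquad H=(\hat\theta_v^{(j)})^{-1}\hat\theta_w^{(j)}\, .
\end{align*}
The matrix $H\in\G$ is a function of $Y^t$. Since $g_{xy}=\alpha_x(\theta_v^{(j)})^{-1}\theta_w^{(j)}\alpha_y^\sT$, Eq.~\eqref{eq:Levels} gives
\begin{align*}
\big\|\E\{g_{xy}|Y^t\}-\E\{\alpha_xH\alpha_y^\sT|Y^t\}\big\|_{L^2}\le4C\,2^{-j}\eps_0\, .
\end{align*}
Choose $j$ so that the right side is at most $\sqrt\eta/3$.

By property 2 of a coarsening, $\alpha_x$ depends on one block of side $L^j$ and is unchanged when $\theta$ is replaced by $h\theta$. Its entries are therefore local functions. Up to translation there are finitely many such functions, indexed by $x$ modulo $L^j$. By Lemma \ref{lem:Cov} and boundedness, there is $r$, independent of $n$, such that
\begin{align*}
\big\|\E\{\alpha_xH\alpha_y^\sT|Y^t\}-\E\{\alpha_x|Y^t\}\,H\,\E\{\alpha_y|Y^t\}^\sT\big\|_{L^2}\le\sqrt\eta/3\qquad\text{for }|x-y|\ge r\, .
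\end{align*}
Let $\bar\alpha_x$ be the conditional mean of $\alpha_x$ given the observations within distance $r'$ of $x$. By martingale convergence, one choice of $r'$ gives $\|\bar\alpha_x-\E\{\alpha_x|Y^t\}\|_{L^2}\le\sqrt\eta/6$ for all $x$.

The algorithm outputs $A_x=\hat\theta_v^{(j)}\bar\alpha_x^\sT$, at a total cost of $O(n^d)$. Then $A_x^\sT A_y=\bar\alpha_xH\bar\alpha_y^\sT$. All the matrices involved have operator norm at most one, so the three estimates add up to
$\|A_x^\sT A_y-\E\{g_{xy}|Y^t\}\|_{L^2}\le\sqrt\eta$.
The square of this norm is the excess of the error over the Bayes error.
\end{proof}

\end{document}
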